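# The Price of Unknown Correlation in Active Hypothesis Testing and Anomaly Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of anomalous streams from adaptive linear measurements when the noise covariance is unknown. The learner must find out how to cancel the noise from the same measurements that it uses to search. We determine what this costs. Suppose that the correlated noise spans $d$ dimensions and that ignoring its structure costs $x$ measurements. Then the minimax overhead has order
$$\Psi_d(x)=\min\{x,\ d^3\log(1+\sqrt x/d^2)\}.$$
For two hypotheses, our bounds on the total cost match up to universal constants at every confidence level. For $n$ anomalies among $K$ streams, they match up to a factor $n\log(K/\delta)$. Both results rest on a sharp law for noise cancellation: at condition number $\kappa$, finding one near-optimal measurement vector takes $\Theta(K^3\log(1+\kappa/K))$ scalar measurements. The lower bounds apply to all adaptive procedures.

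## 1 Introduction

Sensors in a physical system often share their noise. A monitor that measures linear combinations of streams can subtract the shared part and expose a weak anomaly. Yang and Xing (2026) built an active testing method on this observation. Their method takes the covariance matrix $\Sigma$ as an input.

In practice, $\Sigma$ has to be learned. If all $K$ streams can be recorded at once, about $2K$ samples give a nearly optimal filter, however strong the noise is (Reed, Mallett and Brennan, 1974). A monitor that reads one number per round has no such samples. Yang and Xing suggest, without proof, that noise concentrated on a few directions is a barrier for any method that must estimate correlations. This leaves a basic question. When is correlation still useful if the learner must pay to discover it?

The answer is one function with three regimes:
$$
\Psi_d(x)\asymp
\begin{cases}
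x, & x\le d^2 \quad\text{(ignore the correlation)},\\
d\sqrt x, & d^2\le x\le d^4 \quad\text{(cancel part of it without estimating }\Sigma),\\
d^3\log(ex/d^4), & x\ge d^4 \quad\text{(learn its geometry)}.
\end{cases}
$$

The main difficulty is the lower bound. A test needs one good measurement vector and returns one bit. Lower bounds for estimating $\Sigma$ therefore say nothing about it. We show that *one source of noise can hide another*. To cancel the weaker source along a single direction, the learner must first cancel the stronger source along a constant fraction of all directions.

We make three contributions. First, we determine the number of rounds needed to learn a noise-canceling filter, jointly in the dimension, the condition number, the target quality and the number of outputs per round. Second, we determine the fixed-confidence cost of separating two hypotheses under unknown correlation. Third, we obtain the corresponding law for anomaly identification, together with a guarantee that holds for every covariance.

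## 2 Related Work

### 2.1 Active Testing and Adaptive Sensing

Sequential design goes back to Chernoff (1959). Naghshvar and Javidi (2013) give non-asymptotic bounds for known observation laws. Sparse recovery from adaptive linear measurements in white noise is studied by Arias-Castro, Candès and Davenport (2013), Malloy and Nowak (2013), and Castro and Tánczos (2014). Braun, Pokutta and Xie (2014) allow colored noise with a known covariance. We use the sensing model of Yang and Xing (2026), but none of their theorems.

### 2.2 Learning Noise from Projections

Perturbation methods for adaptive filters are classical (Widrow and McCool, 1976). Noam and Goldsmith (2012) learn a null space from power measurements. Azizyan, Krishnamurthy and Singh (2015) show that estimating a covariance to constant relative error in operator norm from random $p$-dimensional projections takes about $K^3/p^2$ samples. Adaptive methods for the leading eigenvector are studied by Saad-Falcon, Ancelin and Romberg (2025) and by Blanchard, Ostrovskii and Saha (2026). These results do not give the cost of one filter or one decision.

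Our algorithm combines known tools. It uses recursive preconditioning (Kamath, Li, Singhal and Ullman, 2019) and gradient estimates like those of Widrow and McCool and of Hazan and Koren (2012). One proof uses a signed kernel, in the manner of Lou, Bresler and Pananjady (2024).

### 2.3 Lower Bounds from Hidden Geometry

The closest technical work is Rajaraman and Han (2026), on bandit convex optimization; see also arXiv:2612.50388. They mask a target with a hidden linear map, track a posterior Fisher information matrix, derive anti-concentration from it, and project out learned directions. We adopt this plan.

Their noise has fixed variance, so each round carries a bounded amount of information. In our problem the variance falls as the learner improves, and learning accelerates. We control this feedback with a log-determinant potential and a matrix Hardy inequality, based on the divergence calculation behind the estimator of Efron and Morris (1972). Our target also enters only through variances. We handle it with a log-Sobolev inequality on a shrinking group of rotations. The rule for exposing directions is inspired by Liberty (2013) and by Göös, Pitassi and Watson (2017).

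## 3 Methodology

### 3.1 Problem Formulation

There are $K$ streams, and an unknown set $S$ of $n$ of them is anomalous. The states $\mathbf x_t\sim N(\mu_S,\Sigma)$ are independent over time, with
$$\mu_S=\mu_0+\sum_{k\in S}\Delta_ke_k .$$
The learner knows $\mu_0$, $n$ and the shifts $\Delta_k$. It knows that $I\preceq\Sigma\preceq\kappa I$, but it does not know $\Sigma$.

In round $t$ the learner chooses $\mathbf C_t\in\mathbb R^{K\times p}$ and observes $y_t=\mathbf C_t^\top\mathbf x_t$. The choice may depend on the past and on private randomness. The case $p=1$ is the model of Yang and Xing. Their $\ell_1$ budget can always be met by rescaling, which does not change the information in a measurement.

A procedure is *$\delta$-correct* on a class of instances if it errs with probability at most $\delta$ on each of them. Its stopping time is $\tau$. The symbols $C,C_0,c_0,c_1$ and the relations $\lesssim,\asymp$ refer to universal constants.

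### 3.2 Filters and Information Loss

Suppose that two hypotheses have means that differ by $v\ne0$. A measurement vector $\mathbf c$, or *filter*, gives divergence $(\mathbf c^\top v)^2/(2\mathbf c^\top\Sigma\mathbf c)$. The largest value is $\frac12v^\top\Sigma^{-1}v$. Define
$$\operatorname{loss}(\mathbf c)=\frac{(v^\top\Sigma^{-1}v)(\mathbf c^\top\Sigma\mathbf c)}{(\mathbf c^\top v)^2}\ \ge 1 .$$
A filter with loss $\ell$ collects evidence $\ell$ times more slowly than the best filter. The naive choice $\mathbf c=v$ has loss at most $\kappa$.

Two functions describe our results:
$$
h_{d,p}(u)=\frac{d^3}{p^2}\log\Big(1+\frac{pu}{d}\Big),\qquad
\Psi_{d,p}(x)=\min\Big\{x,\ \frac{d^3}{p^2}\log\Big(1+\frac{\sqrt{p^3x}}{d^2}\Big)\Big\}.
$$
We write $\Psi_d=\Psi_{d,1}$.

### 3.3 Learning Only as Much as Is Useful

Algorithm 1 first adds white noise, which hides the structure that is too fine to matter at loss $\ell$. It then reduces the condition number to about $K/p$. From that point, gradient steps are no more expensive than further preconditioning.

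**Algorithm 1 (partial cancellation).** The inputs are $v$, $\kappa$ and $\ell\in[2,\kappa]$.

1. Take every measurement twice and use $(y-y')/\sqrt2$, which removes the mean. Add simulated noise so that the covariance becomes $\Sigma'=\Sigma+(\ell/2-1)I$. Set $\kappa_1=1+2\kappa/\ell$ and $H=I$.
2. If $\kappa_1>K/p$, make $\lceil\log_2(p\kappa_1/K)\rceil$ passes. Each pass computes an estimate $\hat M$ of $M=H^\top\Sigma'H$ and replaces $H$ by $H(I+15\hat M/\|\hat M\|)^{-1/2}$.
3. Minimize $b^\top Mb$ subject to $b^\top H^\top v=1$ by averaged stochastic gradient descent. Return $\mathbf c=Hb$.

Appendix A.2 specifies the estimates and step sizes.

## 4 Theoretical Analysis

All proofs are in Appendix A.

### 4.1 A Speed Limit for Noise Cancellation

Fix $v\neq0$. Let $N(K,p,\kappa,\ell)$ be the least number of rounds in which some procedure returns a filter of loss at most $\ell$, with probability at least $0.9$, for every $I\preceq\Sigma\preceq\kappa I$.

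**Theorem 4.1 (Cost of one filter).** If $K\ge C_0p$, $\ell\ge2$ and $\kappa\ge300\ell$, then
$$N(K,p,\kappa,\ell)\asymp\frac{K^3}{p^2}\log\Big(1+\frac{p\kappa}{K\ell}\Big).$$
Algorithm 1 attains the upper bound whenever $p\le K$ and $2\le\ell\le\kappa$. The lower bound holds even if the mean is known.

For scalar measurements and $\ell=2$, the cost is $K^2\kappa$ until $\kappa$ reaches $K$. In particular, no method is accelerated to $K^2\sqrt\kappa$. Beyond that point the cost is cubic in $K$ and logarithmic in $\kappa$.

With $v=e_1$, a filter is a linear predictor of the first stream from the others. The theorem therefore also gives the cost of Gaussian linear regression, to within a factor $\ell$ of the best risk, when each example is seen through $p$ adaptive linear measurements.

### 4.2 The Fixed-Confidence Cost of One Decision

Consider two known means with difference $v$, and all covariances with $I\preceq\Sigma\preceq\kappa I$ and $\frac12v^\top\Sigma^{-1}v\ge\Gamma$. Let $\mathcal T_{\rm test}$ be the minimax value of $\mathbb E\tau$ over $\delta$-correct tests, for the least favorable $v$. If $\Sigma$ were known and $\Gamma\le1$, the cost would have order
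$$T_0=\log(1/\delta)/\Gamma .$$

**Theorem 4.2 (Two hypotheses).** If $K\ge C_0p$, then for all $\kappa\ge1$, $\Gamma\in(0,1]$ and $\delta\in(0,0.1]$,
$$\mathcal T_{\rm test}\asymp T_0+\Psi_{K,p}(\kappa T_0).$$

The second term is invisible to first order as $\delta\to0$. At any fixed confidence, it can exceed the first term by an arbitrary factor.

### 4.3 Identifying the Anomalous Set

Let $p=1$ and $\Delta_k=\Delta$ for all $k$. Let $\mathcal F(r,\kappa)$ be the class of covariances with $I\preceq\Sigma\preceq\kappa I$ and $\operatorname{rank}(\Sigma-I)\le r$ that satisfy
$$\|P(1_S-1_{S'})\|\ge\tfrac15\|1_S-1_{S'}\|\quad\text{for all $n$-sets }S,S'.\tag{1}$$
Here $P$ projects onto $\ker(\Sigma-I)$. This is white noise plus $r$ unknown common factors. Condition (1) prevents the factors from imitating a change of hypothesis. Let $\mathcal T_{\rm id}$ be the minimax value of $\mathbb E\tau$ over procedures that are $\delta$-correct for all $S$ and all $\Sigma\in\mathcal F(r,\kappa)$.

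**Theorem 4.3 (Identification).** Let $r\ge C_0$, $K\ge C_0(r+n\log K)$, $\kappa\ge1$, $0<\Delta\le\sqrt K$ and $\delta\in(0,0.1]$. Then
$$
\frac K{\Delta^2}+\Psi_r\Big(\frac{\kappa r}{\Delta^2}\Big)\ \lesssim\ \mathcal T_{\rm id}\ \lesssim\ n\log\frac K\delta\,\Big[\frac K{\Delta^2}+\Psi_r\Big(\frac{\kappa r}{\Delta^2}\Big)\Big].
$$
If $\Sigma$ is known, the same bounds hold without the $\Psi_r$ term.

This settles the role of spectral concentration for factor noise. A few dominant factors are cheap, because their strength need only enter through a logarithm. The obstacle is their number. For fixed $n$, and up to logarithms, strong unknown factors are free when $r^3\le K/\Delta^2$ and dominate the cost otherwise.

### 4.4 A Guarantee for Every Covariance

Let $p=1$, and allow any $n$ and any nonzero shifts. Let $T_\Sigma$ be the least fixed number of measurements with which a learner that knows $\Sigma$ identifies every $S$ with probability at least $0.9$.

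**Theorem 4.4 (Additive overhead).** There is a procedure, not depending on $\Sigma$, with the following property. For every $I\preceq\Sigma\preceq\kappa I$ and every $S$, with probability at least $0.8$ it returns $S$ within
$$C\,T_\Sigma\log^2(2T_\Sigma)+C\,K^3\log(2\kappa)$$
measurements.

The additive term has the optimal order when $\kappa\ge K^4$. To see this, take $n=\Delta=1$ and $r\asymp K$ in Theorem 4.3. Then $T_\Sigma\lesssim K\log K$ throughout the class, while $\mathcal T_{\rm id}\gtrsim K^3\log\kappa$.

## 5 Conclusion

We determined the price of exploiting correlation that is not known in advance. In the worst case, cancellation starts to pay when ignoring the correlation costs more than $d^2$ measurements. Estimating the covariance starts to pay only near $d^4$.

Some limitations remain. Theorem 4.3 leaves a factor $n\log(K/\delta)$, and its decoder enumerates all $n$-sets. Theorem 4.4 makes no claim about running time. Our procedures are given the parameters of the class, such as $\kappa$ and $r$.

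## Impact Statement

This work is theoretical and reports no experiments. It may help designers decide whether a monitoring system needs additional output channels or a separate calibration stage.

## A Proofs of Theoretical Results

### A.1 Preliminaries and Notation

We use four standard facts; see Vershynin (2018) and Meckes (2019, Chapter 5).

**(F1)** The singular values of a $k_1\times k_2$ standard Gaussian matrix, $k_1\ge k_2$, lie within $\sqrt{k_2}+t$ of $\sqrt{k_1}$ with probability at least $1-2e^{-t^2/2}$.

**(F2)** There are $\epsilon_0\in(0,1/4)$ and $c_1>0$ such that a fixed $k_1\times k_2$ submatrix of a Haar matrix in $SO(k)$, with $k_1,k_2\le2\epsilon_0k$, has norm above $1/10$ with probability at most $2e^{-c_1k}$. This follows from concentration on the sphere and two $1/4$-nets.

**(F3)** For $k\ge3$, every smooth positive probability density $\rho$ on $SO(k)$ satisfies $\int\rho\log\rho\le\frac Ck\int|\nabla\rho|^2/\rho$. Here $|\nabla\rho|^2$ is the sum of the squared derivatives along the $\binom k2$ coordinate plane rotations.

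**(F4)** For any event $\mathcal A$, $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(\mathcal A)\log(1/\mathbb Q(\mathcal A))-\log2$.

The functions $h_{d,p}$ and $\Psi_{d,p}$ are increasing and concave, and vanish at zero. They change by a bounded factor when $d$ or the argument does.

For $x>0$, put $q=p^3x/d^4$ and $y_*=\frac{d^3}{p^2}\log(1+\sqrt q)$, so that $\Psi_{d,p}(x)=\min\{x,y_*\}$. The inequalities $\frac{\sqrt q}{1+\sqrt q}\le\log(1+\sqrt q)\le\sqrt q$ give
$$y_*\le h_{d,p}(x/y_*)\le2y_*,\qquad\text{and hence}\qquad h_{d,p}\big(x/\Psi_{d,p}(x)\big)\ge\Psi_{d,p}(x).\tag{2}$$

### A.2 Analysis of Algorithm 1

In the next three lemmas, each round measures a fresh $\mathbf x\sim N(0,M)$ in $\mathbb R^K$, and $p\le K$.

**Lemma A.1 (Coarse estimate).** With $CK^3/p^2$ rounds one obtains $\hat M\succeq0$ such that $\|\hat M-M\|\le\|M\|/200$ with probability at least $0.99$.

*Proof.* If $p\ge2$, split the coordinates into $O(K/p)$ blocks of size at most $p/2$. For each pair of blocks, take the empirical cross-covariance of $s$ fresh rounds. If $p=1$, the blocks are singletons, and we average $s$ copies of $(y_+^2-y_-^2)/4$, where $y_\pm$ are measurements along $e_i\pm e_j$.

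For a unit vector $u$, the error in $u^\top Mu$ is a sum of independent centered terms. There are $s$ terms for each pair of blocks $I,J$, with subexponential norm at most $C\|M\|\|u_I\|\|u_J\|/s$. Since $\sum_{I,J}\|u_I\|^2\|u_J\|^2=1$, Bernstein's inequality bounds the error by $\|M\|/800$ except with probability $2e^{-s/C}$. For $s$ a large multiple of $K$, a $1/4$-net gives operator error at most $\|M\|/400$. Taking the positive part at most doubles this error. ∎

**Lemma A.2 (Preconditioning).** If the initial condition number is at most $\kappa_1$, then $\mathbb E\operatorname{cond}(M)\le2^{-j}\kappa_1+8$ after $j$ passes of Step 2.

*Proof.* Scale so that $\|M\|=1$, and let $D=I+15\hat M/\|\hat M\|$. If the estimate is accurate, then $0.85(I+15M)\preceq D\preceq1.15(I+15M)$. Hence
$$\operatorname{cond}(D^{-1/2}MD^{-1/2})\le\frac{1.15}{0.85}\cdot\frac{\operatorname{cond}(M)+15}{16}\le\frac{\operatorname{cond}(M)}4+4 .$$
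In all cases the condition number grows by at most a factor $16$. Its conditional expectation after a pass is therefore at most $\operatorname{cond}(M)/2+4$. ∎

**Lemma A.3 (Gradient steps).** Suppose $\lambda I\preceq M\preceq I$. Let $f(b)=b^\top Mb$ and $f_*=\min\{f(b):b^\top v=1\}$. With $CK^2/(p\lambda)$ rounds one obtains $b$ with $b^\top v=1$ such that $f(b)\le2f_*$ with probability at least $0.98$.

*Proof.* At most five rounds give an unbiased estimate $g$ of $Mb$ with
$$\mathbb E\|g\|^2\le9K^2f(b)/p.\tag{3}$$
For $p\ge2$, measure $b$ and a uniformly random set $I$ of $p-1$ coordinates. Put $g=\frac K{p-1}(b^\top\mathbf x)\sum_{i\in I}x_ie_i$. Then (3) follows from $\mathbb E(b^\top\mathbf x)^2x_i^2\le3f(b)$.

For $p=1$, let $s^2$ be the mean square of three measurements along $b$. Then $\mathbb Es^2=f(b)$ and $\mathbb Es^{-2}=3/f(b)$. Choose $i$ uniformly, measure $y_\pm$ along $b\pm se_i$, and put $g=K(y_+^2-y_-^2)e_i/(4s)$. This is unbiased, and
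$$\mathbb E\|g\|^2\le\tfrac32K^2\,\mathbb E[(f(b)+s^2)^2/s^2]=9K^2f(b).$$

Start at $b_0=v/\|v\|^2$ and take projected steps of size $\eta=p/(900K^2)$. The minimizer $b_*$ satisfies $\langle Mb,b-b_*\rangle=f(b)-f_*$ for feasible $b$. Thus
$$\mathbb E\|b_{t+1}-b_*\|^2\le\mathbb E\|b_t-b_*\|^2-2\eta(\mathbb Ef(b_t)-f_*)+\tfrac\eta{100}\mathbb Ef(b_t).$$
Also $\|b_0-b_*\|^2\le\|b_*\|^2\le f_*/\lambda$. Sum over $\lceil100/(\lambda\eta)\rceil$ steps. The average iterate has expected excess at most $0.02f_*$, and Markov's inequality applies. ∎

**Proof of the upper bound in Theorem 4.1.** We have $\Sigma\preceq\Sigma'\preceq\frac\ell2\Sigma$. So loss $2$ for $\Sigma'$ implies loss $\ell$ for $\Sigma$. The spectrum of $\Sigma'$ lies in $[\ell/2,\kappa_1\ell/2]$.

If $\kappa_1\le K/p$, Lemma A.3 uses $O(K^2\kappa_1/p)=O(h_{K,p}(\kappa/\ell))$ rounds. Otherwise Lemma A.2 gives $\operatorname{cond}(M)\le900K/p$ with probability at least $0.99$. One more use of Lemma A.1 determines the scale of $M$, and Lemma A.3 applies with $\lambda=p/(1000K)$. The total cost is again $O(h_{K,p}(\kappa/\ell))$, and the failure probability is at most $0.04$. ∎

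### A.3 Growth of Information about a Hidden Map

The next lemma limits the number of directions in which a learner can cancel noise, weighted by the logarithm of the depth of cancellation.

**Lemma A.4 (Volume bound).** Let $1\le p\le d/4$, and let $G\in\mathbb R^{d\times d}$ have independent $N(0,1/d)$ entries. In round $t$, choose $A_t,W_t\in\mathbb R^{d\times p}$ and $\Omega_t^0\succ0$ as functions of the past. Observe $y_t\sim N(0,\Omega_t)$, where
$$R_t=A_t-GW_t,\qquad\Omega_t=\Omega_t^0+R_t^\top R_t .$$
Put $Y_t=W_t\Omega_t^{-1}W_t^\top$. Then
$$\mathbb E\log\det\Big(I+\frac p{d^2}\sum_{t\le T}Y_t\Big)\le\frac{Cp^2T}{d^2}.$$

*Proof.* Write $\mathbb E_t$ for expectation given $y_1,\dots,y_t$, and put $\bar Y_t=\mathbb E_{t-1}Y_t$.

**Step 1: Fisher information.** Let $\xi=\Omega_t^{-1/2}y_t$. The gradient in $G$ of the log-likelihood of round $t$ is
$$s_t=-R_t\Omega_t^{-1/2}(\xi\xi^\top-I)\Omega_t^{-1/2}W_t^\top .$$
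Given $G$ and the past, $s_t$ has mean zero. The conditional mean of $s_t^\top s_t$ is at most $(p+1)Y_t$, because $R_t^\top R_t\preceq\Omega_t$ and $\mathbb E(\xi\xi^\top-I)^2=(p+1)I$. Define
$$D_t=\sum_{j\le t}s_j,\qquad N_t=d^2I+p\sum_{j\le t}\bar Y_j,\qquad X_t=N_t+\mathbb E_t[D_t^\top D_t].$$
Then $\mathbb E_{t-1}X_t\preceq X_{t-1}+3p\bar Y_t$. By concavity of $\log\det$,
$$\mathbb E_{t-1}\log\det X_t\le\log\det X_{t-1}+3p\,\omega_t,\qquad\omega_t=\operatorname{tr}(X_{t-1}^{-1}\bar Y_t).\tag{4}$$

**Step 2: A matrix Hardy inequality.** Fix the past, write $X=X_{t-1}$, and drop the index $t$ from the other matrices. Consider the vector field $F(G)=R\Omega^{-1}W^\top X^{-1}$ on $\mathbb R^{d\times d}$. Differentiation gives
$$\sum_i\frac{\partial(R\Omega^{-1})_{il}}{\partial R_{ik}}=\Big[\big(d-\operatorname{tr}(R\Omega^{-1}R^\top)\big)\Omega^{-1}-\Omega^{-1}R^\top R\,\Omega^{-1}\Big]_{kl}.$$
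The matrix in brackets is at least $(d-p-1)\Omega^{-1}\succeq\frac d2\Omega^{-1}$. By the chain rule, $-\operatorname{div}F$ is its inner product with $W^\top X^{-1}W$. Hence $-\operatorname{div}F\ge\frac d2\operatorname{tr}(X^{-1}Y)$.

The posterior density of $G$ has logarithmic gradient $D_{t-1}-d\cdot G$. It is smooth and has Gaussian tails. For fixed data, $F$, its derivatives and $D_{t-1}$ are bounded. Integration by parts therefore gives
$$\tfrac d2\,\omega_t\le\mathbb E_{t-1}\langle F,\ D_{t-1}-d\cdot G\rangle .$$

Let $\Pi$ project onto the column space of $X^{-1/2}W$. It has rank at most $p$ and is determined by the past. The last inner product equals
$$\big\langle R\Omega^{-1}W^\top X^{-1/2},\ (D_{t-1}-d\cdot G)X^{-1/2}\Pi\big\rangle .$$
The first factor has squared Frobenius norm at most $\operatorname{tr}(X^{-1}Y)$. Since $X\succeq d^2I+\mathbb E_{t-1}[D_{t-1}^\top D_{t-1}]$, the second has conditional mean square at most $2p(1+\mathbb E_{t-1}\|G\|^2)$. Cauchy–Schwarz yields
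$$\omega_t\le8p\,(1+\mathbb E_{t-1}\|G\|^2)/d^2 .$$
By (F1), $\mathbb E\|G\|^2\le C$. Summing (4) and using $N_T\preceq X_T$, we get
$$\mathbb E\log\det(N_T/d^2)\le Cp^2T/d^2.\tag{5}$$

**Step 3: From $\bar Y_t$ to $Y_t$.** The matrices $N_t$ increase, and $N_t$ is determined before $y_t$ is seen. Therefore
$$\mathbb E\operatorname{tr}\Big(N_T^{-1}\,p\sum_tY_t\Big)\le\sum_t\mathbb E\operatorname{tr}\big(N_t^{-1}(N_t-N_{t-1})\big)\le\mathbb E\log\det(N_T/d^2).$$
Finally, $\log\det(d^2I+p\sum_tY_t)\le\log\det N_T+\operatorname{tr}(N_T^{-1}p\sum_tY_t)$. Combine this with (5). ∎

### A.4 No Measurement Is Quiet

Fix $m+2d$ orthonormal vectors in $\mathbb R^K$. Let $(z,w,a)\in\mathbb R^m\times\mathbb R^d\times\mathbb R^d$ be the coordinates of $\mathbf c$ along them. Let $G$ be as in Lemma A.4. Let $U$ consist of the first $m$ columns of an independent Haar matrix $O\in SO(d)$. For $1\le\alpha\le\beta$, define $\Sigma$ by
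$$\mathbf c^\top\Sigma\mathbf c=\|\mathbf c\|^2+\alpha\|w-Uz\|^2+\beta\|a-Gw\|^2 .\tag{6}$$

For large $d$, the event $\|G\|\le3$ has probability at least $0.99$. On this event, $I\preceq\Sigma\preceq13\beta I$, and the filter $(z,Uz,GUz)$ has variance at most $11\|z\|^2$.

Call round $t$ *quiet* if the column span of $\mathbf C_t$ contains a vector with $\mathbf c^\top\Sigma\mathbf c<\frac\alpha2\|z\|^2$.

**Proposition A.5.** Let $d\ge C$, $\max\{p,m\}\le\epsilon_0d$ and $\min\{p,m\}=1$. Let $T\le c_0\,h_{d,p}(\beta/\alpha)$. For any fixed mean and any procedure, the probability that one of the first $T$ rounds is quiet is at most $0.02$. The probability includes the draw of $G$ and $O$.

*Proof.* We may subtract the mean, fix the private randomness, and assume that each $\mathbf C_t$ has rank $p$. Let $Z,W,A$ be the coordinate blocks of $\mathbf C_t$, and let $R=A-GW$. Define
$$\bar\Lambda_t=\mathbf C_t^\top\mathbf C_t+\alpha(W^\top W+Z^\top Z)+\beta R^\top R,$$
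$$\tilde W_t=\sqrt\alpha\,W\bar\Lambda_t^{-1/2},\qquad\tilde Z_t=\sqrt\alpha\,Z\bar\Lambda_t^{-1/2},\qquad V_t=\tilde W_t\tilde W_t^\top .$$
These are functions of $G$ and the past observations. Both $\tilde W_t$ and $\tilde Z_t$ have norm at most one. Also $\|\tilde Z_t\|_F\le1$, since $\min\{p,m\}=1$. The covariance of $y_t$ is
$$\Lambda_t=\bar\Lambda_t^{1/2}(I-B_t)\bar\Lambda_t^{1/2}\preceq2\bar\Lambda_t,\qquad B_t=\tilde W_t^\top U\tilde Z_t+\tilde Z_t^\top U^\top\tilde W_t .$$
If $\|B_t\|\le\frac12$, then $\Lambda_t\succeq\frac\alpha2Z^\top Z$, so the round is not quiet.

**Step 1: Heavily measured directions.** Fix a small constant $\theta\in(0,1)$, chosen in Step 4, and assume $\theta d\ge1$. We build an orthonormal list $v_1,v_2,\ldots$ in $\mathbb R^d$. Let $Q_t$ project onto the orthogonal complement of the list at the start of round $t$. After that round, append an orthonormal set of eigenvectors of
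$$Q_t\Big(\sum_{s\le t}Q_sV_sQ_s\Big)Q_t$$
for all of its eigenvalues that are at least $\theta d$.

By induction, each $v_j$ remains an eigenvector of $\sum_sQ_sV_sQ_s$, with eigenvalue $\lambda_j\in[\theta d,\theta d+1]$. All other eigenvalues are below $\theta d$. In particular,
$$\sum_{t\le T}\operatorname{tr}(Q_tV_tQ_t)\le2\theta d^2.\tag{7}$$

**Step 2: The list is short.** Let $k$ be its final length, and let $t_j$ be the round in which $v_j$ was appended. Stack the matrices $\tilde W_t^\top$ into $\mathsf W$, and the matrices $\tilde W_t^\top Q_t$ into $\mathsf W'$.

The vectors $u_j=\mathsf W'v_j/\sqrt{\lambda_j}$ are orthonormal, and $u_j$ is supported on rounds $t\le t_j$. On those rounds, $\mathsf Wv_j$ and $\mathsf W'v_j$ agree. Hence the matrix $J_{ij}=u_i^\top\mathsf Wv_j$ is triangular, with diagonal $\sqrt{\lambda_j}$. For $\eta>0$,
$$\det\Big(I+\eta\sum_tV_t\Big)\ge\det(I+\eta J^\top J)\ge\prod_j(1+\eta\lambda_j).$$
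The first inequality holds because $J$ is a compression of $\mathsf W$. For the second, expand in principal minors. By Cauchy–Binet, each principal minor of $J^\top J$ is at least the square of the same minor of $J$.

Condition on $O$ and apply Lemma A.4 to $y_t/\sqrt\beta$. There $Y_t=\beta W\Lambda_t^{-1}W^\top\succeq\frac\beta{2\alpha}V_t$. Taking $\eta=p\beta/(2\alpha d^2)$ gives
$$\mathbb E[k]\,\log\Big(1+\frac{\theta p\beta}{2\alpha d}\Big)\le\frac{Cp^2T}{d^2}.$$
We have $\log(1+\theta u/2)\ge\frac\theta2\log(1+u)$. So $\mathbb P(k>\epsilon_0d)\le0.01$ if $c_0$ is small enough in terms of $\theta$.

From now on, redefine $Q_t=0$ if the list has more than $\epsilon_0d$ members at the start of round $t$, and set $Q_{T+1}=0$. It remains to show, for each fixed $G$, that
$$\mathcal B=\{Q_t\ne0\text{ and }\|B_t\|>\tfrac12\text{ for some }t\le T\}$$
has probability at most $0.01$.

**Step 3: Little is learned outside the list.** Choose a smooth $1$-Lipschitz function $\varphi:\mathbb R\to[-\frac34,\frac34]$ that is the identity on $[-\frac12,\frac12]$. Applied to eigenvalues, it is a smooth map on symmetric matrices that is $1$-Lipschitz in Frobenius norm. Let $\mathbb P'$ be the law of the experiment in which $y_t$ is drawn with $\varphi(B_t)$ in place of $B_t$. The two experiments agree until $\mathcal B$ occurs or $Q_t$ becomes zero. So they give $\mathcal B$ the same probability.

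Let $f_t$ be the density of $y_t$ under $\mathbb P'$ given $O$ and the past. Put $L_t=\prod_{s\le t}f_s$. Let $\mathcal R_t$ be the group of rotations of the range of $Q_t$. These groups decrease with $t$. For a function $g$ on $SO(d)$, put
$$[g]_t(O)=\int_{\mathcal R_t}g(\Theta O)\,d\Theta,\qquad|\nabla_tg|^2=\sum_{i<j}(\partial_{ij}g)^2 .$$
Here $\partial_{ij}$ is the derivative along $s\mapsto\exp(s(b_ib_j^\top-b_jb_i^\top))O$, for an orthonormal basis $(b_i)$ of that range. The sum does not depend on the basis.

Define a reference law $\mathbb Q$. Under it, $O$ is Haar and $y_t$ has density $[L_t]_t/[L_{t-1}]_t$. Since $L_0=1$ and $[L_T]_{T+1}=L_T$,
$$\frac{d\mathbb P'}{d\mathbb Q}=\prod_{t\le T}\bar\rho_t,\qquad\text{where }\rho_t=\frac{L_t}{[L_t]_t}\text{ and }\bar\rho_t=[\rho_t]_{t+1}.$$
Under $\mathbb P'$, given $y_1,\dots,y_t$ and the orbit $\mathcal R_tO$, the matrix $O$ has density $\rho_t$ on that orbit. The conditional mean of $\log\bar\rho_t$ is therefore $\int\bar\rho_t\log\bar\rho_t$.

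If $Q_t=0$, this integral is zero. Otherwise $Q_t$ has rank at least $d/2$. Since $\nabla_{t+1}\bar\rho_t=0$, (F3) gives
$$\int\bar\rho_t\log\bar\rho_t\le\frac Cd\,\mathcal E(\bar\rho_t),\qquad\mathcal E(\rho)=\int\frac{|\nabla_t\rho|^2-|\nabla_{t+1}\rho|^2}{\rho}.$$
In a basis adapted to $Q_{t+1}$, the numerator is a sum of squares. So $\mathcal E$ is convex. It is also invariant under left translation by $\mathcal R_{t+1}$, because conjugation by that group preserves both Lie algebras. Hence $\mathcal E(\bar\rho_t)\le\mathcal E(\rho_t)$, and
$$\mathrm{KL}(\mathbb P'\|\mathbb Q)\le\frac Cd\sum_t\mathbb E'\big[|\nabla_t\log L_t|^2-|\nabla_{t+1}\log L_t|^2\big]=\frac Cd\sum_t\mathbb E'|\nabla_t\log f_t|^2 .$$
The sum telescopes because $Q_t$ is determined by the past and the score of $f_t$ has conditional mean zero.

We have $I-\varphi(B_t)\succeq I/4$. The formula for Gaussian Fisher information thus bounds the conditional mean of $(\partial_{ij}\log f_t)^2$ by $8\|\partial_{ij}B_t\|_F^2$. Moreover,
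$$\sum_{i<j}\|\partial_{ij}B_t\|_F^2\le8\sum_{i,j}\|\tilde W_t^\top b_i\|^2\,\|b_j^\top U\tilde Z_t\|^2\le8\operatorname{tr}(Q_tV_tQ_t).$$
With (7), this gives $\mathrm{KL}(\mathbb P'\|\mathbb Q)\le C\theta d$.

**Step 4: The event is rare under the reference law.** Under $\mathbb Q$, while $Q_t\neq0$, the observations depend on $O$ only through the rows $v_j^\top O$ for the current list. We can therefore expose these rows one at a time. They have the law of successive rows of a Haar matrix. Given them and the past, $O$ is uniform on $\mathcal R_tO$.

Now
$$\|B_t\|\le2\|(I-Q_t)U\|+2\|\tilde W_t^\top Q_tU\| .$$
Pad the list to $\lfloor\epsilon_0d\rfloor$ members and apply (F2). Except with probability $2e^{-c_1d}$, we have $\|(I-Q_t)U\|\le1/10$ for all $t$ with $Q_t\ne0$.

The norm $\|\tilde W_t^\top Q_tU\|$ can exceed $1/10$ only if $\operatorname{tr}(Q_tV_tQ_t)>1/100$. This condition is determined by the past. By (7), it holds in at most $200d^2$ rounds. In each such round, $Q_t\tilde W_t$ and $Q_tU$ are contractions of rank at most $\epsilon_0d$, and the latter is uniformly rotated in the range of $Q_t$. By (F2), the conditional probability that the norm exceeds $1/10$ is at most $2e^{-c_1d/2}$.

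Thus $\mathbb Q(\mathcal B)\le e^{-c_1d/4}$ for large $d$. By (F4),
$$\mathbb P'(\mathcal B)\le\frac{C\theta d+\log2}{c_1d/4}\le0.01$$
for a small universal $\theta$ and large $d$. ∎

### A.5 Proof of the Lower Bound in Theorem 4.1

Use (6) with $m=1$, $d=\lfloor(K-1)/2\rfloor$, $\alpha=23\ell$ and $\beta=\kappa/13$. Let $z$ be the coordinate along $v/\|v\|$.

If $\|G\|\le3$, then $\Sigma$ belongs to the class and $v^\top\Sigma^{-1}v\ge\|v\|^2/11$. A filter of loss at most $\ell$ then satisfies $\mathbf c^\top\Sigma\mathbf c\le11\ell z^2<\frac\alpha2z^2$. Measure the returned filter in one additional round. That round is quiet with probability at least $0.89$. Proposition A.5 forces $N+1>c_0h_{d,p}(\beta/\alpha)$.

Since $h_{d,p}(1)\ge d^2/(2p)$, the right side exceeds $2$ when $C_0$ is large. Hence $N\gtrsim h_{K,p}(\kappa/\ell)$. ∎

### A.6 Proof of Theorem 4.2

Put $x=\kappa T_0$ and $\Psi=\Psi_{K,p}(x)$. Let $y_*$ be as in (2), in dimension $K$.

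**Step 1: Choosing a filter.** Let $\ell=\max\{2,y_*/T_0\}$. If $\ell\le\kappa$, run Algorithm 1. By (2), it uses $O(y_*)$ rounds, and in this case $y_*=\Psi$. Otherwise reset $\ell=\kappa$ and use $\mathbf c=v/\|v\|^2$ at no cost. In both cases $\mathbf c^\top v=1$, the loss is at most $\ell$ with probability at least $0.9$, and
$$\text{rounds used}+\ell T_0\lesssim T_0+\Psi.\tag{8}$$

**Step 2: Testing.** Take $s=\lceil C\ell T_0\rceil$ measurements along $\mathbf c$. Subtract the midpoint of the two means and add up the signs. Decide according to this sum if its absolute value is at least $\sqrt{2s\log(2/\delta)}$. Otherwise restart from Step 1.

For every filter with $\mathbf c^\top v=1$, each sign is biased toward the truth. By Hoeffding's inequality, an attempt errs with probability at most $\delta/2$. If the loss is at most $\ell$, the bias is $\gtrsim\sqrt{\Gamma/\ell}$, and the attempt decides with probability at least $0.9$. Each attempt therefore decides with probability at least $0.8$. The test is $\delta$-correct, and (8) bounds its expected length.

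**Step 3: Lower bound.** For $\Sigma=I$ and $\|v\|^2=2\Gamma$, each round has divergence at most $\Gamma$. The chain rule and (F4) give $\mathcal T_{\rm test}\gtrsim T_0$. We may thus assume $\Psi\ge13T_0$.

Use (6) with $m=1$, $d=\lfloor(K-1)/2\rfloor$, $\alpha=\Psi/(13T_0)$ and $\beta=\kappa/13$. Take $v$ along the $z$ coordinate, with $\|v\|^2=22\Gamma$. When $\|G\|\le3$, the instance belongs to the class. Since $\beta/\alpha=x/\Psi$, (2) shows that Proposition A.5 applies with $T=\lfloor\epsilon\Psi\rfloor$, for a small constant $\epsilon$.

Suppose that a $\delta$-correct test has $\mathbb E\tau\le\epsilon\Psi/20$ throughout the class. Stop the experiment after round $T$ or just before the first quiet round, whichever comes first. Let $\mathbb P_1,\mathbb P_2$ be the joint laws of $G$, $O$ and the stopped record under the two hypotheses. A round that is not quiet has divergence at most $\|v\|^2/\alpha$. Hence
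$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le22\Gamma T/\alpha\le286\,\epsilon\log(1/\delta).$$

Let $\mathcal A$ be the event that $\|G\|\le3$ and the test declares hypothesis 1 within the stopped record. Then $\mathbb P_2(\mathcal A)\le\delta$, while $\mathbb P_1(\mathcal A)\ge1-0.01-0.02-0.05-0.1=0.82$. By (F4), the divergence is at least $\frac12\log(1/\delta)$. This is a contradiction for small $\epsilon$. ∎

### A.7 Proof of Theorem 4.3

Put $\Psi=\Psi_r(\kappa r/\Delta^2)$.

**Step 1: A random sketch.** Let $k=200r$. Draw $\mathsf H\in\mathbb R^{K\times k}$ with independent $N(0,1/K)$ entries. With probability at least $0.98$, the following hold:

- $\mathsf H^\top P\mathsf H\succeq\frac12I$ and $\mathsf H^\top\mathsf H\preceq2I$.
- $\|(I-P)\mathsf H\|^2\le4k/K$.
- The kernel of $(I-P)\mathsf H$ contains a vector $b$ with $b_1=1$ and $\|b\|^2\le2$.

The first two follow from (F1). For the third, the projection of $e_1$ onto the row space has mean square at most $r/k$, and Markov's inequality applies.

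On this event, $M=\mathsf H^\top\Sigma\mathsf H$ satisfies $I\preceq2M\preceq\kappa'I$, where $\kappa'=4+1600\kappa r/K$. Also $\min\{b^\top Mb:b_1=1\}\le4$.

Apply Step 1 of Appendix A.6 to the covariance $2M$, with dimension $k$, bound $\kappa'$, direction $e_1$ and $T_0=K/\Delta^2$. Call the result $b$, and put $\mathbf c=\mathsf Hb$. With probability at least $0.88$,
$$\mathbf c^\top\Sigma\mathbf c\le4\ell\quad\text{and}\quad\|P\mathbf c\|^2\ge\tfrac12.\tag{9}$$

**Step 2: Voting.** Consider an orthogonal map that acts only on $\ker(\Sigma-I)$. Applying it to $\mathsf H$ preserves the law of $\mathsf H$ and leaves $M$ unchanged. The law of $b$ depends on $\mathsf H$ only through $M$. So, given $(I-P)\mathbf c$ and $\|P\mathbf c\|$, the direction of $P\mathbf c$ is uniform.

By (1), on the event (9), the variable $\mathbf c^\top(1_S-1_{S'})$ has conditional density at most $5\sqrt K$ for each $S'\neq S$. Put $\eta=10^{-3}/\sqrt K$. That variable lies in $[-2\eta,2\eta]$ with conditional probability at most $0.02$.

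Average $\lceil C\ell K/\Delta^2\rceil$ measurements along $\mathbf c$. On (9), the average is within $\eta\Delta$ of its mean with probability at least $0.98$. Give a vote to every $S'$ for which $\mathbf c^\top\mu_{S'}$ is within $\eta\Delta$ of the average. The true set gets a vote with probability at least $0.86$. Any fixed wrong set gets one with probability at most $0.16$.

Repeat Steps 1 and 2 independently $\lceil Cn\log(K/\delta)\rceil$ times and return the set with the most votes. Hoeffding's inequality and a union bound give $\delta$-correctness. By (8) and subadditivity, one repetition costs
$$O\big(T_0+\Psi_k(\kappa'T_0)\big)=O(K/\Delta^2+\Psi).$$
If $\Sigma$ is known, take $\mathbf c$ uniform on the unit sphere of $\ker(\Sigma-I)$. Then (9) holds with $\ell=1$ at no cost.

**Step 3: A hard covariance in the class.** Suppose that $\Psi\ge13r/\Delta^2$. Use (6) with
$$d=\lfloor r/2\rfloor,\qquad m=\lfloor\epsilon_0d\rfloor,\qquad\alpha=\Psi\Delta^2/(13r),\qquad\beta=\kappa/13 .$$
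Let $z$ consist of the first $m$ streams. Choose the other $2d$ frame vectors on the remaining streams so that every $v=1_S-1_{S'}$ has projection of norm at most $\|v\|/10$ on their span. A random frame works, by (F2) and a union bound over at most $K^{2n}$ vectors.

Assume $\|G\|\le3$. Given such a $v$, with first block $z$, replace its $w$ and $a$ coordinates by $Uz$ and $GUz$. The resulting vector $\mathbf c$ lies in $\ker(\Sigma-I)$ and satisfies
$$\|\mathbf c\|^2\le11\|v\|^2,\qquad\mathbf c^\top v\ge(0.99-\sqrt{10}/10)\|v\|^2\ge\tfrac23\|v\|^2 .$$
Therefore $\|Pv\|\ge\|v\|/5$, and $\Sigma\in\mathcal F(r,\kappa)$.

**Step 4: Lower bound.** By (2), Proposition A.5 applies with $T=\lfloor\epsilon\Psi\rfloor$. Suppose that $\mathbb E\tau\le\epsilon\Psi/20$ throughout the class. Fix a set $S_0$ of $n-1$ streams outside the first $m$. Stop the experiment as in Appendix A.6. Let $\mathbb P_i$ be its law when the anomalous set is $S_0\cup\{i\}$, and let $\mathbb P_0$ be its law when only $S_0$ is shifted.

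Every recorded round has variance at least $\frac\alpha2\|z\|^2$. Hence
$$\sum_{i\le m}\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le T\Delta^2/\alpha .$$
Let $\mathcal A_i$ be the event that $S_0\cup\{i\}$ is declared within the stopped record. These events are disjoint, and $\mathbb P_i(\mathcal A_i)\ge0.82$. Pinsker's inequality gives
$$0.82\le\frac1m+\sqrt{\frac{T\Delta^2}{2\alpha m}}\le\frac1m+C\sqrt\epsilon .$$
This is false for small $\epsilon$. Thus $\mathcal T_{\rm id}\gtrsim\Psi$.

Finally, apply the same argument to $\Sigma=I$, with all $K-n+1$ streams outside $S_0$ as candidates and with $\alpha=2$. No round is quiet, and we obtain $\mathcal T_{\rm id}\gtrsim K/\Delta^2$. This bound holds for known $\Sigma$, and it covers the case $\Psi<13r/\Delta^2$. ∎

### A.8 Proof of Theorem 4.4

**Step 1: An upper estimate of the covariance.** Remove the mean by differencing, and run $\lceil\log_2\kappa\rceil$ preconditioning passes on $\Sigma$. Use Lemma A.1 once more, and put $\hat\Sigma=2\|\hat M\|(HH^\top)^{-1}$. By Lemma A.2, $\Sigma\preceq\hat\Sigma\preceq2000\Sigma$ with probability at least $0.98$. These bounds leave room to round $\hat\Sigma$ to a rational matrix, which makes the choices below measurable.

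On this event, $T_{\hat\Sigma}\le2000\,T_\Sigma$. Indeed, averaging $2000$ measurements under $\hat\Sigma$ and adding noise reproduces one measurement under $\Sigma$. It remains to simulate an optimal procedure for $\hat\Sigma$.

**Step 2: Simulating a known variance.** Scale a requested measurement so that $\mathbf c^\top\hat\Sigma\mathbf c=1$. We can sample from $N(\mu,\sigma^2)$, with $\mu$ and $\sigma\le1$ unknown. We need a sample from $N(\mu,1)$.

Take an even number $k\ge4$ of samples, and let $m_1,m_2$ be the means of the two halves. Then $\bar m=(m_1+m_2)/2$ and $\zeta=(m_1-m_2)/2$ are independent Gaussians of variance $\sigma^2/k$. With $\phi$ the standard normal density, define
$$q_\zeta(u)=\phi(u)\,e^{\zeta^2/2}\cos(\zeta u).$$
Its Fourier transform is $e^{-t^2/2}\cosh(t\zeta)$, so it integrates to one. Since $\mathbb E\cosh(t\zeta)=e^{t^2\sigma^2/(2k)}$, the function $\mathbb E\,q_\zeta(\cdot-\bar m)$ is exactly the density of $N(\mu,1)$.

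Return $\bar m+u$, where $u$ is drawn from the normalized positive part of $q_\zeta$. Let $\xi$ be an independent standard normal variable. The error in total variation is at most
$$\mathbb E\int q_\zeta^-\le\mathbb E\big[e^{\zeta^2/2}\,1\{|\zeta\xi|>\pi/2\}\big]\le Ce^{-\sqrt k/4},$$
by Cauchy–Schwarz.

Choose $k$ to be a large multiple of $\log^2(2T_{\hat\Sigma})$. The total error over the run is then at most $0.01$. The success probability is at least $0.98\cdot0.89>0.8$, and the number of measurements is as claimed. ∎
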